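# On the second-order term in the approximability of a maximum volume sub-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix $A\in\mathbb R^{m\times n}$, MAX-VOL asks for $k$ columns spanning a parallelepiped of largest volume. Çivril and Magdon-Ismail showed that the problem has no PTAS and that Greedy has approximation ratio $1/k!$. Nikolov later achieved the ratio $e^{-k/2}$, while published hardness results exclude $c^{-k}$ for some constant $c>1$. We show that the exponent $k/2$ is optimal up to a smaller power of $k$. Under the randomized Exponential Time Hypothesis, no polynomial time algorithm has ratio $\exp(-k/2+k^{3/4}\log^{23}k)$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we exclude $\exp(-k/2+k/\log^c k)$ for every constant $c$. The proofs rest on a tail bound for random determinants and on a line–point test with derivatives. We also show that Greedy has ratio $k^{-k/2}$, and that this is exact whenever a Hadamard matrix of order $k$ exists. This disproves a conjecture of Çivril and Magdon-Ismail.

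*Keywords:* Subset selection; Maximum volume sub-matrix; Complexity; Approximation; Low-degree testing

## 1. Introduction

Compare the following two families of unit vectors:

$$\left\{\begin{bmatrix}1\\0\end{bmatrix},\begin{bmatrix}0\\1\end{bmatrix}\right\},\qquad
\left\{\begin{bmatrix}1\\0\end{bmatrix},\begin{bmatrix}-1/2\\ \sqrt3/2\end{bmatrix},\begin{bmatrix}-1/2\\-\sqrt3/2\end{bmatrix}\right\}.$$

A random member of either family has second moment $I/2$, yet only the first contains an orthonormal basis. In $\mathbb R^k$, if a distribution has second moment $I/k$, then $k$ independent samples have expected squared volume $k!/k^k\ge e^{-k}$. When a family of unit vectors hides an orthonormal basis, linear programming finds such a distribution on the family. We ask how much better than the resulting volume $e^{-k/2}$ an efficient algorithm can do.

The general problem, MAX-VOL, is to choose $k$ columns of $A\in\mathbb R^{m\times n}$ forming a sub-matrix $C$ that maximizes $\mathrm{Vol}(C)=\det(C^TC)^{1/2}$. An algorithm has ratio $\rho(k)$ if it returns at least $\rho(k)$ times the optimum. We first recall what is known.

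### 1.1. Approximation algorithms

Greedy is the column pivoting rule of Businger and Golub [4]. Çivril and Magdon-Ismail analyzed it as follows, and conjectured that their lower bound is the truth.

**Theorem 1** ([5]). *Greedy has ratio $1/k!$, and its ratio is no better than $1/2^{k-1}$.*

Nikolov obtained a single exponential ratio by rounding a convex relaxation, in the spirit of the sampling argument above.

**Theorem 2** ([19]). *MAX-VOL has a deterministic polynomial time algorithm with ratio $e^{-k/2}$.*

### 1.2. Hardness of approximation

It was proved in [5] that achieving the ratio $2\sqrt2/3+\epsilon$ is NP-hard. Exponential hardness is due to Koutis [16] for simplices, to Çivril and Magdon-Ismail [6] for MAX-VOL, and to Di Summa, Eisenbrand, Faenza and Moldenhauer [7] for the case $k=m$.

**Theorem 3** ([6,7]). *There is a constant $c>1$ for which approximating MAX-VOL with ratio $c^{-k}$ is NP-hard.*

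This is the lower bound quoted in recent work on determinant maximization, such as [17]. It leaves a gap linear in $k$ between the exponents in Theorems 2 and 3.

### 1.3. Our contributions

We prove the following.

(i) Under the randomized Exponential Time Hypothesis, Theorem 2 cannot be improved by a factor $\exp(k^{3/4}\log^{23}k)$.

(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot be improved by a factor $\exp(k/\log^c k)$ for any constant $c$.

(iii) Greedy has ratio $k^{-k/2}$, and this is exact for every Hadamard order $k$.

The main result is (i). Besides fixing the base of the exponential, it bounds the second term of the exponent by a smaller power of $k$.

Several ideas come from earlier work. Projection games and Hadamard matrices were used for MAX-VOL in [6], and our label-dependent rotations play the role of Feige's partition systems [9]. The determinant bound uses a random order and the chain rule, as in Radhakrishnan's proof of Brégman's theorem [20]. Barvinok [2] proved a related bound for mixed discriminants. Interpolation was used to analyze line–point tests in [1,12], and we combine it with the differential equations used to decode multiplicity codes [11,15]. The certificate that a polynomial vanishes on a grid is standard [3].

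### 1.4. Preliminaries and notation

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. By the sparsification lemma [13], the randomized Exponential Time Hypothesis (rETH) implies that 3SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$.

A *projection game* consists of a bipartite graph $(U,V,E)$ without isolated vertices, a finite non-empty label set for each vertex, and for each edge $up$ a map $\pi_{up}$ from labels of $u\in U$ to labels of $p\in V$. A labeling satisfies $up$ if $\pi_{up}$ sends the label of $u$ to that of $p$. The *value* is the largest fraction of edges satisfied by a labeling. The degree of a vertex $v$ is denoted by $D_v$.

For every $D$ there is a $D\times D$ orthogonal matrix whose squared entries are at most $2/D$. An example is the Hartley matrix, with entries $(\cos(2\pi ij/D)+\sin(2\pi ij/D))/\sqrt D$. We call such a matrix *flat*.

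A *random rotation* is a Haar distributed element of $SO(w)$, where $w\ge3$. We use the following standard consequence of the logarithmic Sobolev inequality.

**Theorem 4** (see [18, Chapter 5]). *There is an absolute constant $C_0$ with the following property. If $f$ is a function of finitely many independent random rotations, and is $L$-Lipschitz for the distance $(\sum_i\|O_i-O_i'\|_F^2)^{1/2}$, then for all $s\ge0$,*
$$\mathbb E\,e^{s(f-\mathbb Ef)}\le e^{C_0s^2L^2/w}.$$

Let $\nu$ be another law for the rotations, with relative entropy $\kappa$ with respect to the Haar law. The variational inequality $\mathbb E_\nu g\le\kappa+\log\mathbb Ee^g$, applied to $g=s(f-\mathbb Ef)$ and optimized over $s$, gives
$$\mathbb E_\nu f\le\mathbb Ef+2L\sqrt{C_0\kappa/w}.\tag{1}$$

### 1.5. Organization of the paper

Section 2 proves the hardness results. Section 3 determines the ratio of Greedy. Section 4 collects open questions.

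## 2. Hardness of MAX-VOL

We study the following promise problem.

*Problem:* **Gap-MAX-VOL($g$)**
*Instance:* A matrix $A\in\mathbb R^{k\times n}$ with unit columns.
*Question:* Does $A$ contain $k$ orthonormal columns, or does every set of $k$ columns have volume at most $\exp(-k/2+g)$?

**Theorem 5.** *Assume rETH. No randomized polynomial time algorithm for MAX-VOL has ratio $\exp(-k/2+k^{3/4}\log^{23}k)$ for all large $k$, even when $m=k$.*

**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $c>0$. No randomized polynomial time algorithm for MAX-VOL has ratio $\exp(-k/2+k/\log^ck)$ for all large $k$, even when $m=k$.*

Both theorems use one reduction from projection games. A set of columns may involve many labels of the same vertex, so we need a notion of soundness that allows lists.

**Definition 7.** Give each $p\in V$ one label $J_p$, and each $u\in U$ a possibly empty list $L_u$ of labels. An edge $up$ is *covered* if $\pi_{up}(a)=J_p$ for some $a\in L_u$. The game is *$\gamma$-sound* if every such choice covers at most $\gamma\sum_uD_u(1+|L_u|)$ edges.

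**Theorem 8.** *Let $0<\gamma\le1$ and $w=\lceil1/\gamma\rceil+2$. Given a projection game with no parallel edges and with $D_u\ge1/\gamma$ for all $u\in U$, one can generate in polynomial time a random matrix $A\in\mathbb R^{k\times n}$ with unit columns and $k=w|E|$, such that:*

(i) *if the game has value $1$, then $A$ contains $k$ orthonormal columns;*

(ii) *if the game is $\gamma$-sound, then with probability at least $3/4$, every set of $k$ columns has volume at most $\exp(-k/2+O(\gamma k\log n\log k))$.*

*The implied constant is absolute.*

The matrix is described with real entries; rounding is treated in Section 2.4. For Theorem 5 we also need a game whose soundness is polynomially small in its number of edges.

**Theorem 9.** *Let $\varphi$ be a 3SAT formula with $N$ clauses, where $N$ is large. In time $2^{O(N^{15/16})}$ one can either determine that $\varphi$ is unsatisfiable, or construct a projection game with the following properties. It has $q^3$ edges, no parallel edges, and all degrees equal to $q$, where $\log q=\Theta(N^{1/16})$. It has value $1$ if $\varphi$ is satisfiable. Otherwise it is $(K/q)$-sound, where $1\le K=O(N^{9/16})$.*

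Sections 2.1 and 2.2 prove Theorem 8, and Section 2.3 proves Theorem 9.

### 2.1. A tail bound for determinants

**Lemma 10.** *Let $k=Bw$. Let $X\in\mathbb R^{k\times k}$ consist of $B$ blocks of $w$ rows,*
$$X_b=\sum_JO_{bJ}W_{bJ}\qquad(b=1,\dots,B),$$
*where the sums are finite, the $W_{bJ}\in\mathbb R^{w\times k}$ are fixed, and the $O_{bJ}$ are independent random rotations. Put $M_b=\sum_JW_{bJ}^TW_{bJ}$, and suppose that*
$$\sum_bM_b\preceq I,\qquad\frac1B\sum_b\|M_b\|\le\delta.$$
*Then for every $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$\log|\det X|\le-\frac k2+\frac{w+\delta k}{2}\log(eB)+2\sqrt{C_0\delta\tau B\log(eB)}.\tag{2}$$

**Proof.** Suppose that (2) fails with probability greater than $e^{-\tau}$. Let $\nu$ be the law of the rotations conditioned on this failure. Its relative entropy is at most $\tau$, and $X$ is nonsingular under $\nu$. We show that $\mathbb E_\nu\log|\det X|$ is at most the right-hand side of (2), which is a contradiction.

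For a set $R$ of blocks, let $P_R$ be the projection onto the orthogonal complement of the rows in the blocks outside $R$. It has rank $w|R|$. Expose the blocks in a uniformly random order, independent of the rotations. When $j$ blocks remain, call their set $R_j$, let $b_j$ be the next block, and put $P_j=P_{R_j}$. From now on, $\mathbb E_\nu$ also averages over the order. Block Gram–Schmidt and the AM–GM inequality give
$$|\det X|=\prod_{j=1}^B\det(X_{b_j}P_jX_{b_j}^T)^{1/2}\le\prod_{j=1}^B\left(\frac{\|X_{b_j}P_j\|_F}{\sqrt w}\right)^w.\tag{3}$$

We first claim that, with $\alpha_j=j/B+\delta$,
$$\mathbb E_\nu\operatorname{tr}(P_jM_{b_j})\le w\alpha_j.\tag{4}$$
Fix the rotations, and choose a block $b'$ uniformly and independently. Put $R'=R_j$ if $b'\in R_j$, and $R'=(R_j\setminus\{b_j\})\cup\{b'\}$ otherwise. Given $b_j$, the set $R'$ contains $b_j$ with probability $j/B$, so by symmetry it is a uniform $j$-set. Thus $R'$ is independent of $b_j$.

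We have $P_j\preceq P_{R_j\cup R'}$, and $P_{R_j\cup R'}-P_{R'}$ is a projection of rank at most $w$. Hence
$$\operatorname{tr}(P_jM_{b_j})\le\operatorname{tr}(P_{R'}M_{b_j})+w\|M_{b_j}\|.$$
The first term has expectation at most $wj/B$, because $\sum_bM_b\preceq I$. The second has expectation at most $w\delta$. This proves (4).

Next, fix a projection $P$. As a function of the rotations in block $b$, the quantity $\|X_bP\|_F$ is $\|M_b\|^{1/2}$-Lipschitz. Indeed, $\|M_b\|^{1/2}$ is the norm of the matrix obtained by stacking the $W_{bJ}$. Under the Haar law the mean square of $\|X_bP\|_F$ is $\operatorname{tr}(PM_b)$, since the rotations are independent and have mean zero.

Consider the law under $\nu$ of the rotations in block $b_j$, given the order and the rotations in the earlier blocks. Let $\kappa_j$ be its expected relative entropy. The chain rule gives $\sum_j\kappa_j\le\tau$. Apply (1) to this conditional law, and then average, using (4) and Cauchy–Schwarz:
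$$\mathbb E_\nu\|X_{b_j}P_j\|_F\le\sqrt{w\alpha_j}+2\sqrt{C_0\delta\kappa_j/w}.$$
By (3), Jensen's inequality and $\log(1+x)\le x$,
$$\mathbb E_\nu\log|\det X|\le\frac w2\sum_j\log\alpha_j+2\sum_j\sqrt{C_0\delta\kappa_j/\alpha_j}.$$
Finally, $\sum_j1/\alpha_j\le B\log(eB)$, and
$$\sum_j\log\alpha_j\le\log\frac{B!}{B^B}+\sum_j\frac{\delta B}{j}\le-B+(1+\delta B)\log(eB).$$
One more application of Cauchy–Schwarz gives the right-hand side of (2). □

### 2.2. From projection games to MAX-VOL

For each $u\in U$, fix a flat matrix $(H^u_{pj})$ whose rows are indexed by the neighbors of $u$. For each $p\in V$, fix a flat matrix $(H^p_{\theta u})$ whose columns are indexed by the neighbors of $p$.

The rows of $A$ form $|E|$ blocks of size $w$, indexed by $b=(p,\theta)$ with $1\le\theta\le D_p$. The columns are indexed by $c=(u,a,j,i)$, where $a$ is a label of $u$, $1\le j\le D_u$ and $1\le i\le w$. Note that $n\ge k\ge3$.

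Choose independent random rotations $Z_{uaj}$, and $O_{bJ}$ for every block $b=(p,\theta)$ and label $J$ of $p$. Let $z_c$ be the $i$th column of $Z_{uaj}$. In block $b=(p,\theta)$, column $c$ of $A$ is
$$\begin{cases}H^p_{\theta u}H^u_{pj}\;O_{b,\pi_{up}(a)}\,z_c&\text{if }up\in E,\\0&\text{otherwise.}\end{cases}$$
Every column has norm $1$.

**Lemma 11.** *There is an absolute constant $C_1$ such that, with probability at least $5/6$, every set $S$ of column indices satisfies*
$$\|[z_c]_{c\in S}\|^2\le C_1\left(1+\frac{|S|\log n}{w}\right).$$

**Proof.** For a fixed unit vector $x\in\mathbb R^w$, the function $(\sum_{c\in S}\langle x,z_c\rangle^2)^{1/2}$ is $1$-Lipschitz and has mean at most $\sqrt{|S|/w}$. By Theorem 4, it exceeds its mean by $\sqrt{8C_0(1+|S|\log n/w)}$ with probability at most $e^{-2w}n^{-2|S|}$.

Take a union bound over all non-empty $S$ and over a $1/2$-net of the unit sphere with at most $5^w$ points. The failure probability is at most $(5/e^2)^w/(n-1)<1/6$. The spectral norm is at most twice the maximum over the net. □

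**Proof of Theorem 8.** Suppose that labels $a_u$ and $J_p$ satisfy every edge, and select all columns $(u,a_u,j,i)$. With the middle index running over $E$, the selected matrix is
$$\Big(\bigoplus_{b=(p,\theta)}O_{bJ_p}\Big)\Big(\bigoplus_pH^p\otimes I_w\Big)\Big(\bigoplus_uH^u\otimes I_w\Big)\Big(\bigoplus_{u,j}Z_{ua_uj}\Big).$$
All four factors are orthogonal, which proves (i).

Now suppose that the game is $\gamma$-sound. Fix rotations $Z_{uaj}$ satisfying Lemma 11, and fix a set of $k$ column indices, with sub-matrix $C$. We prepare $C$ for Lemma 10 in three steps.

*Step 1: Normalization.* For an edge $up$ and a label $J$ of $p$, let $S_{upJ}$ be the set of selected indices $c=(u,a,j,i)$ with $\pi_{up}(a)=J$. Put $y_{upJ}=|S_{upJ}|/(D_uw)$. Let $\Phi_{upJ}\in\mathbb R^{w\times k}$ have column $H^u_{pj}z_c$ for $c\in S_{upJ}$, and zero columns elsewhere. By flatness, Lemma 11 and $D_u\ge1/\gamma$,
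$$\|\Phi_{upJ}\|^2\le2C_1(\gamma+y_{upJ}\log n).\tag{5}$$

The matrix $G=\sum_{up,J}\Phi_{upJ}^T\Phi_{upJ}$ has unit diagonal. Obtain $T$ from $G$ by replacing each eigenvalue $\lambda$ with $\max(\lambda,1/e)^{-1/2}$. Since $\log\max(\lambda,1/e)\le\lambda-1$ for $\lambda\ge0$, and $\operatorname{tr}G=k$, we have
$$\det T\ge1,\qquad\|T\|^2\le e,\qquad TGT\preceq I.$$
The matrix $X=CT$ has the form required in Lemma 10, with $B=|E|$ and
$$W_{bJ}=\sum_{u:\,up\in E}H^p_{\theta u}\Phi_{upJ}T\qquad(b=(p,\theta)).$$
As each $H^p$ is orthogonal, $\sum_bM_b=TGT\preceq I$. Also $\mathrm{Vol}(C)\le|\det X|$.

*Step 2: Using soundness.* Put
$$\mu_p=\max_J\sum_{u:\,up\in E}\min(1,y_{upJ}),$$
and let $J_p$ attain the maximum. Include each label $a$ in $L_u$ independently, with probability equal to the number of selected indices $(u,a,\cdot,\cdot)$ divided by $D_uw$. This number is at most $1$.

The edge $up$ is covered with probability at least $1-\exp(-y_{upJ_p})\ge\frac12\min(1,y_{upJ_p})$. Moreover, $\mathbb E\sum_uD_u|L_u|=k/w=|E|$. Taking expectations in Definition 7 gives
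$$\sum_p\mu_p\le4\gamma|E|.\tag{6}$$

*Step 3: Bounding $\|M_b\|$.* Fix $b=(p,\theta)$ and a unit vector $x$. Write $W_{bJ}=W'_J+W''_J$, where $W'_J$ collects the terms with $y_{upJ}>1$. There are at most $\mu_p$ such terms for each $J$, so Cauchy–Schwarz gives
$$\sum_J\|W'_Jx\|^2\le\frac{2\mu_p}{D_p}\sum_{u,J}\|\Phi_{upJ}Tx\|^2\le\frac{2\mu_p}{D_p}.$$
For fixed $p$ the sets $S_{upJ}$ are pairwise disjoint, and $\Phi_{upJ}$ reads only the coordinates in $S_{upJ}$. Hence Cauchy–Schwarz and (5) give
$$\sum_J\|W''_Jx\|^2\le\|Tx\|^2\,\frac2{D_p}\max_J\sum_{u:\,y_{upJ}\le1}\|\Phi_{upJ}\|^2\le4eC_1\left(\gamma+\frac{\mu_p\log n}{D_p}\right).$$
Thus $\|M_b\|=O(\gamma+\mu_p\log n/D_p)$. There are $D_p$ blocks at $p$, so by (6) we may take $\delta=O(\gamma\log n)$.

Apply Lemma 10 with $\tau=2k\log n$. We have $B=k/w\le\gamma k$ and $w=k/|E|\le\gamma k$. Therefore, except with probability $n^{-2k}$,
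$$\log\mathrm{Vol}(C)\le-k/2+O(\gamma k\log n\log k).$$
There are at most $n^k$ selections. The total failure probability is at most $1/6+n^{-k}<1/4$. □

### 2.3. A game on the affine plane

Let $\mathbb F$ be the field of prime order $q$. We first express satisfiability through identities that involve only two points of the plane. Such identities can be checked on lines.

**Lemma 12.** *For a 3SAT formula $\varphi$ with $N$ clauses, there are positive integers $d=O(N^{1/4})$ and $M=O(N^{1/2})$ such that, for every prime $q>d$, one can construct in polynomial time a system of polynomial equations*
$$\Psi(p,p',F(p),F(p'))=0\qquad(p,p'\in\mathbb F^2)$$
*with the following properties.*

(i) *Substituting a polynomial map $F:\mathbb F^2\to\mathbb F^M$ of degree at most $d$ turns every left-hand side into a polynomial of degree at most $4d$ in $(p,p')$.*

(ii) *The formula is satisfiable if and only if some such $F$ makes all these polynomials zero.*

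**Proof.** After a standard linear-size transformation, we may assume that each clause has at most three literals, on distinct variables, and that each variable occurs at most three times.

Color the variables with seven colors so that variables sharing a clause have different colors. Cut the color classes into $O(\sqrt N)$ groups of size $O(\sqrt N)$, called columns. A clause shares a column with $O(\sqrt N)$ other clauses. We can therefore split the clauses greedily into $O(\sqrt N)$ groups, called rows, so that clauses in the same row share no column.

Each occurrence of a variable now has its own cell in a $g\times g$ array, where we take $g=s^2=O(\sqrt N)$. Regard the entries of the array as unknowns in $\mathbb F$. For each variable, require its cells to be equal. For each clause, require $\prod(\xi-\epsilon)=0$, where $\xi$ runs over its cells and $\epsilon\in\{0,1\}$ is the value satisfying the corresponding literal. These equations are solvable exactly when $\varphi$ is satisfiable; a variable with a non-Boolean value may be set arbitrarily. Every equation has degree at most $3$ and lies within a row or a column. Each row and each column has at most $g$ equations.

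Index both rows and columns by $\Gamma=\{1,\dots,s\}^2\subseteq\mathbb F^2$. Let $\lambda_r$, $r\in\Gamma$, be the Lagrange polynomials of this grid, which have degree at most $2s$. Put $\zeta(x)=\prod_{i=1}^s(x-i)$.

The components of $F$ are $R,C\in\mathbb F^\Gamma$ and $Y,Z\in\mathbb F^{2g}$. Thus $M=6g$, and we set $d=8s$. For $r\in\Gamma$, let $\psi_{r,1},\dots,\psi_{r,2g}$ list the equations of row $r$, written in the variables $R$, and those of column $r$, written in the variables $C$. Pad the list with zeros. With $p=(x,y)$, the system is
$$\sum_{c\in\Gamma}\lambda_c(p')R_c(p)=\sum_{r\in\Gamma}\lambda_r(p)C_r(p'),\tag{7}$$
$$\sum_{r\in\Gamma}\lambda_r(p)\,\psi_{r,j}(R(p),C(p))=\zeta(x)Y_j(p)+\zeta(y)Z_j(p)\qquad(1\le j\le2g).\tag{8}$$
Property (i) is immediate.

Given a solution $(\xi_{rc})$ of the array equations, put $R_c=\sum_r\xi_{rc}\lambda_r$ and $C_r=\sum_c\xi_{rc}\lambda_c$. Then (7) holds. The left side of (8) has degree at most $8s$ and vanishes on $\Gamma$, so division by $\zeta(x)$ and $\zeta(y)$ provides $Y_j$ and $Z_j$.

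Conversely, (7) gives $R_c(r)=C_r(c)$ for $r,c\in\Gamma$. By (8), these common values solve the array equations. □

Choose a prime $q$ with $\log q=\Theta(N^{1/16})$, and put
$$h=\lceil2\log_2q\rceil+1,\qquad t=2h+2,\qquad K=20hd^2.$$
Then $K=O(N^{9/16})$, and $K<q$ for large $N$.

The game has $V=\mathbb F^2$, and $U$ is the set of lines $y=\beta x+\beta'$. The edges are the incidences. A label of a point is any array $(f_{ij})_{i+j\le t}$ of elements of $\mathbb F^M$. A label of a line $\ell$ of slope $\beta$ is an array $(G_{ij})_{i+j\le t}$ of elements of $\mathbb F[x]^M$, of degree at most $d$, such that:

(a) $G_{ij}'=G_{i+1,j}+\beta G_{i,j+1}$ whenever $i+j<t$;

(b) the system of Lemma 12 holds for all $p,p'\in\ell$, with $G_{00}(x)$ in place of $F(x,y)$.

The projection to a point $(x,y)\in\ell$ evaluates every $G_{ij}$ at $x$.

If $F$ solves the system, then its derivatives $\partial_x^i\partial_y^jF$ give labels satisfying every edge. In particular, if some line has no label, then $\varphi$ is unsatisfiable. The next lemma gives a strong converse.

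**Lemma 13.** *Fix one label at each point. Suppose that there is a non-empty bipartite graph between points and labeled lines with the following properties. Every edge is an incidence at which the labels agree. Every degree exceeds $K$. The neighbors of each point have distinct slopes. Then $\varphi$ is satisfiable.*

**Proof.** In this proof, "points" and "lines" are the vertices of the given graph, and the points of a line are its neighbors. Identify $\mathbb F^M$ linearly with the field $\mathbb K$ of order $q^M$.

Consider polynomials $Q$ over $\mathbb K$ in $x$, $y$ and variables $z_{ij}$. The *order* of $Q$ is the largest $i+j$ for which $z_{ij}$ occurs. If the order is at most $t$, substituting a point and its label gives a value $Q(p)$. Substituting the equation and label of a line gives a polynomial $Q_\ell\in\mathbb K[x]$ of degree at most $d\deg Q$. Call $Q$ *null* if it vanishes at all points.

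Define the total derivatives
$$\mathcal D_x=\partial_x+\sum z_{i+1,j}\,\partial_{z_{ij}},\qquad\mathcal D_y=\partial_y+\sum z_{i,j+1}\,\partial_{z_{ij}}.$$
They do not increase degree. By (a), $(Q_\ell)'=(\mathcal D_xQ+\beta\mathcal D_yQ)_\ell$ whenever $Q$ has order less than $t$.

We will delete some vertices, but every remaining line will have more than $K/2$ points, and every remaining point will keep all its lines. So if $Q$ is null and $d\deg Q\le K/2$, then every $Q_\ell$ is zero. If in addition $Q$ has order less than $t$, then using two slopes at each point shows that $\mathcal D_xQ$ and $\mathcal D_yQ$ are null.

*Step 1: Two differential equations.* There are $2^h>q^2$ multilinear monomials in $z_{00},\dots,z_{h-1,0}$, so some non-zero combination of them is null. Choose a non-zero null polynomial $Q_1$ in $x,y,z_{00},\dots,z_{h-1,0}$ of least degree. Its degree is at most $h$.

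Some $z$-variable occurs in $Q_1$, since otherwise $Q_1$ would vanish on more than $K$ distinct lines of the plane. Let $z_{a0}$ be the last one that occurs, and put $S_1=\partial Q_1/\partial z_{a0}$. This polynomial is non-zero because $h<q$. By minimality it is not null.

Delete the points at which $S_1$ vanishes, and the lines with $(S_1)_\ell=0$. Some point survives, and each surviving point keeps all its lines. Each surviving line loses at most $dh$ points.

Repeat the argument in the remaining graph with $z_{00},\dots,z_{0,h-1}$. This gives a null polynomial $Q_2$, with last variable $z_{0b}$, and $S_2=\partial Q_2/\partial z_{0b}$. After the second deletion, each line has more than $K-2dh\ge K/2$ points. The polynomial $S=S_1S_2$ has degree less than $2h$ and vanishes at no point.

Let $i+j=2h+1$. Then $i>a$ or $j>b$. In the first case, $\mathcal D_x^{i-a}\mathcal D_y^jQ_1$ is null, and it equals $S_1z_{ij}$ plus a polynomial of order at most $2h$. The second case is symmetric. Thus there is a polynomial $R_{ij}$, of order and degree at most $2h$, such that $Sz_{ij}-R_{ij}$ is null. Consequently,
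$$S_\ell G_{ij}=(R_{ij})_\ell\qquad\text{on every line, for }i+j=2h+1.\tag{9}$$

*Step 2: Derivatives of higher order.* Let
$$\mathcal R=\mathbb K[x,y,z_{ij}:i+j\le2h][1/S].$$
Each $\phi\in\mathcal R$ has a value at every point and a restriction $\phi_\ell\in\mathbb K(x)$ to every line. Define derivations $\Delta_x,\Delta_y$ of $\mathcal R$ by applying $\mathcal D_x,\mathcal D_y$ and then replacing each $z_{ij}$ of order $2h+1$ with $R_{ij}/S$. By (9),
$$(\phi_\ell)'=(\Delta_x\phi+\beta\Delta_y\phi)_\ell\qquad(\phi\in\mathcal R).\tag{10}$$

Let $\mathcal R_r$ consist of the elements $Q/S^r$ of $\mathcal R$ with $\deg Q\le2hr$. These spaces increase with $r$, and $\mathcal R_r\mathcal R_{r'}\subseteq\mathcal R_{r+r'}$. The variables and their images under $\Delta_x,\Delta_y$ lie in $\mathcal R_1$. By the quotient rule, both derivations map $\mathcal R_r$ into $\mathcal R_{r+2}$.

Let $\mathcal I$ be the ideal of elements whose restriction to every line is zero. We use two facts.

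- If $\phi\in\mathcal R_{5d}$ vanishes at all points, then $\phi\in\mathcal I$. Indeed, its numerator has degree at most $10hd^2=K/2$ on each line.
- If $\phi\in\mathcal I$, then $\Delta_x\phi$ and $\Delta_y\phi$ vanish at all points. This follows from (10) with two slopes.

For $i+j\le2h$, the element $\Delta_yz_{ij}$ restricts to $G_{i,j+1}$ on each line. Differentiating, and comparing (a) with (10) for two slopes, gives $(\Delta_x\Delta_yz_{ij})(p)=f_{i+1,j+1}(p)$. In the same way, $(\Delta_y\Delta_xz_{ij})(p)=f_{i+1,j+1}(p)$. So the derivation $\Delta_x\Delta_y-\Delta_y\Delta_x$ sends every variable into $\mathcal I$, and hence it sends all of $\mathcal R$ into $\mathcal I$.

Put $\phi_{ij}=\Delta_x^i\Delta_y^jz_{00}$. A word of at most $d+1$ derivations, applied to $z_{00}$, gives an element of $\mathcal R_{2d+3}\subseteq\mathcal R_{5d}$. By the two facts, exchanging adjacent letters of the word changes the result by an element of $\mathcal I$. Thus the result is congruent to $\phi_{ij}$ modulo $\mathcal I$, where $i$ and $j$ count the two kinds of letters.

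*Step 3: A global polynomial.* On each line, the $(d+1)$st derivative of $G_{00}$ is zero. By (10), each point $p$ therefore satisfies
$$\sum_{j=0}^{d+1}\binom{d+1}{j}\beta^j\phi_{d+1-j,j}(p)=0$$
for more than $d+1$ slopes $\beta$. As $q>d+1$, it follows that $\phi_{ij}\in\mathcal I$ whenever $i+j=d+1$.

Consider the Taylor polynomial
$$\mathcal T=\sum_{i+j\le d}\phi_{ij}\frac{(X-x)^i(Y-y)^j}{i!\,j!}\in\mathcal R[X,Y].$$
Apply $\Delta_x$ or $\Delta_y$ to its coefficients. Modulo $\mathcal I$ the sum telescopes, leaving only multiples of the $\phi_{ij}$ with $i+j=d+1$. By (10), every coefficient of $\mathcal T$ thus has zero derivative on every line.

These coefficients lie in $\mathcal R_{3d+1}$, so their restrictions have numerator and denominator of degree less than $q$. In characteristic $q$, a rational function with zero derivative is a function of $x^q$. The restrictions are therefore constant.

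It follows that $\mathcal T$ takes the same value $F\in\mathbb K[X,Y]$ at all points of a connected component. Fix one component. We have $\deg F\le d$ and $F(p)=f_{00}(p)$ at its points. Hence $F$ restricts to $G_{00}$ on each of its lines.

Regard $F$ as a map into $\mathbb F^M$, and substitute it into an equation of Lemma 12. This gives a polynomial $P(p,p')$ of degree at most $4d$. If $p$ is a point of the component, then by (b), $P(p,\cdot)$ vanishes on more than $K$ distinct lines, so it is zero. Each coefficient of $P$, viewed as a polynomial in $p'$, thus vanishes at all points of the component. It then vanishes on all lines of the component, and so it is zero. Therefore $F$ solves the system, and $\varphi$ is satisfiable. □

**Proof of Theorem 9.** A label has $O(Mdt^2\log q)=O(N^{15/16})$ bits, so the game can be constructed in the stated time. Completeness was shown above.

Suppose that some point labels and lists cover more than
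$$\frac Kq\sum_\ell q(1+|L_\ell|)=K\Big(q^2+\sum_\ell|L_\ell|\Big)$$
edges. For each covered edge, choose one label that covers it, and join the point to that labeled line. The resulting graph has more than $K$ times as many edges as vertices. Repeatedly deleting vertices of degree at most $K$ therefore leaves a non-empty graph. The neighbors of a point have distinct slopes, because only one label was chosen for each edge. By Lemma 13, $\varphi$ is satisfiable. □

### 2.4. Proofs of the hardness theorems

We first deal with precision. A random rotation is obtained from a Gaussian matrix by Gram–Schmidt and a sign correction. In polynomial time we can thus generate a rational matrix that, with probability at least $0.99$ under a suitable coupling, is entrywise within $e^{-3k}$ of the matrix in Theorem 8. By multilinearity and Hadamard's inequality, each $k\times k$ determinant then changes by at most $(1+\sqrt k\,e^{-3k})^k-1\le e^{-k}$.

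Consequently, an algorithm with ratio $\exp(-k/2+g')$ decides our instances of Gap-MAX-VOL($g$) with bounded error whenever $g\ge0$ and $g'-g\to\infty$. We run it and compute the volume of its output. A matrix of rank less than $k$ is rejected at once.

**Proof of Theorem 5.** Apply Theorem 9, and then Theorem 8 with $\gamma=K/q$. We obtain
$$k=\Theta(q^4/K),\qquad\log k=\Theta(N^{1/16}),\qquad K=O(\log^9k),\qquad\log n=O(\log^{15}k).$$
Since $\gamma k=O(q^3)=O((Kk)^{3/4})$, the error term in Theorem 8 is
$$O(k^{3/4}\log^{27/4+16}k)=o(k^{3/4}\log^{23}k).$$
An algorithm with the stated ratio would decide 3SAT in randomized time $2^{O(N^{15/16})}$, contradicting rETH. □

**Proof of Theorem 6.** Dinur and Steurer [8] proved that, for every constant $c'$, it is NP-hard to distinguish projection games of size $s$ and value $1$ from those of value at most $(\log s)^{-c'}$.

We first remove parallel edges and raise the degrees. Choose a prime $r$ with $s<r\le2s$, and number the edges by distinct elements $\iota\in\mathbb F_r$. Replace each vertex by copies indexed by $\mathbb F_r^2$. For the edge $up$ numbered $\iota$, join $(u,x)$ to $(p,y)$, with the same projection, whenever $y_2=x_1y_1+x_2+\iota$. The new graph has no parallel edges, and all degrees are at least $r$. Value $1$ is preserved.

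Each old edge has become a point–line incidence graph, whose normalized second singular value is $r^{-1/2}$. Fix a labeling of the copies. Apply the expander mixing lemma to each label of $p$, and sum using Cauchy–Schwarz. The fraction of satisfied copies of $up$ is at most $r^{-1/2}$ plus the probability that the labels of independent random copies of $u$ and $p$ satisfy $up$. So the value increases by at most $r^{-1/2}$. In the negative case it is at most $\gamma^2$, where $\gamma=\Theta((\log s)^{-c'/2})$.

A game of value at most $\gamma^2$ is $\gamma$-sound. Indeed, a vertex with $|L_u|\ge1/\gamma$ has at most $\gamma D_u|L_u|$ edges. The lists of all other vertices can be split into at most $1/\gamma$ labelings, which together cover at most $\gamma|E|$ edges.

Theorem 8 now applies, with $\log k$ and $\log n$ both $\Theta(\log s)$. Its error term is $O(k\log^{2-c'/2}k)$. Taking $c'=2c+6$ completes the proof. □

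## 3. The Greedy algorithm for MAX-VOL

Greedy selects $k$ columns, each time taking one that is farthest from the span of those already selected.

### 3.1. Approximation ratio of Greedy

The proof rescales the rows by the pivots and applies Hadamard's inequality. This device is classical in the analysis of pivoting; see also Khachiyan [14] for a related argument.

**Theorem 14.** *Greedy has ratio $k^{-k/2}$.*

**Proof.** We may assume that $A$ has rank at least $k$. Let $r_1\ge\dots\ge r_k>0$ be the successive distances found by Greedy, so that its volume is $r_1\cdots r_k$. Work in an orthonormal basis that begins with the Gram–Schmidt vectors of its selection. By the selection rule, every column $v$ satisfies
$$|v_i|\le r_i\quad(i<k),\qquad\sum_{i\ge k}v_i^2\le r_k^2.$$
With $\Lambda=\operatorname{diag}(r_1,\dots,r_{k-1},r_k,\dots,r_k)$, this gives $\|\Lambda^{-1}v\|^2\le k$. For any $k$ columns $C$, the Cauchy–Binet formula and Hadamard's inequality yield
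$$\mathrm{Vol}(C)\le r_1\cdots r_k\,\mathrm{Vol}(\Lambda^{-1}C)\le k^{k/2}\,r_1\cdots r_k.\qquad\square$$

### 3.2. A matching example

**Theorem 15.** *For every nonsingular $H\in\{\pm1\}^{k\times k}$, the ratio of Greedy is no better than $1/|\det H|$. In particular, Theorem 14 is exact when a Hadamard matrix of order $k$ exists.*

**Proof.** For $0<\eta<1$, let $\Lambda=\operatorname{diag}(1,\eta,\dots,\eta^{k-1})$ and $A=[\Lambda\ \ (1-\eta)\Lambda H]$. Suppose that Greedy has selected the first $i-1$ columns. The $i$th column is at distance $\eta^{i-1}$ from their span. Each of the last $k$ columns is at distance at most
$$\frac{(1-\eta)\eta^{i-1}}{\sqrt{1-\eta^2}}<\eta^{i-1}.$$
So Greedy returns $\Lambda$. The last $k$ columns have volume $(1-\eta)^k|\det H|\det\Lambda$. Let $\eta\to0$. □

For $k=4$ the ratio is $1/16$, whereas the conjecture in [5] predicts $1/8$. The example also shows that the guarantee $1/\prod_{i=2}^k(1+\sqrt i)$ stated in [10, Theorem 10] cannot hold for large Hadamard orders, since that product is $k^{k/2}e^{-k/2+O(\sqrt k)}$.

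## 4. Discussion

Under rETH, Theorems 2 and 5 determine the best polynomial time ratio for MAX-VOL up to a factor $\exp(k^{3/4}\log^{23}k)$. We have not shown that the exponent $3/4$ is optimal. It comes from using $q^3$ edges and blocks of about $q$ rows to obtain a relative error of about $1/q$. The following questions remain.

- What is the true order of the second term? In particular, can $3/4$ be replaced by $1/2$?
- Can a power saving be proved assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$? By the proof of Theorem 6, NP-hardness of projection games with polynomially small soundness would suffice.
- Can the random rotations be replaced by explicit ones with the same error term?

## References

[1] S. Arora, M. Sudan, Improved low-degree testing and its applications, Combinatorica 23 (2003) 365–426.

[2] A. Barvinok, Concentration of the mixed discriminant of well-conditioned matrices, Linear Algebra and its Applications 493 (2016) 120–133.

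[3] E. Ben-Sasson, M. Sudan, Short PCPs with polylog query complexity, SIAM Journal on Computing 38 (2008) 551–607.

[4] P.A. Businger, G.H. Golub, Linear least squares solutions by Householder transformations, Numerische Mathematik 7 (1965) 269–276.

[5] A. Çivril, M. Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, Theoretical Computer Science 410 (2009) 4801–4811.

[6] A. Çivril, M. Magdon-Ismail, Exponential inapproximability of selecting a maximum volume sub-matrix, Algorithmica 65 (2013) 159–176.

[7] M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer, On largest volume simplices and sub-determinants, in: SODA 2015.

[8] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: STOC 2014.

[9] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998) 634–652.

[10] S. Gollapudi, S. Mahabadi, V. Sivashankar, Composable coresets for determinant maximization: Greedy is almost optimal, arXiv:2309.15286, 2023.

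[11] V. Guruswami, C. Wang, Linear-algebraic list decoding for variants of Reed–Solomon codes, IEEE Transactions on Information Theory 59 (2013) 3257–3268.

[12] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan, An improved line-point low-degree test, in: FOCS 2024.

[13] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001) 512–530.

[14] L. Khachiyan, On the complexity of approximating extremal determinants in matrices, Journal of Complexity 11 (1995) 138–153.

[15] S. Kopparty, List-decoding multiplicity codes, Theory of Computing 11 (2015) 149–182.

[16] I. Koutis, Parameterized complexity and improved inapproximability for computing the largest j-simplex in a V-polytope, Information Processing Letters 100 (2006) 8–13.

[17] A. Laddha, An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints, arXiv:2612.36209, 2026.

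[18] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[19] A. Nikolov, Randomized rounding for the largest simplex problem, in: STOC 2015, pp. 861–870.

[20] J. Radhakrishnan, An entropy proof of Bregman's theorem, Journal of Combinatorial Theory, Series A 77 (1997) 161–164.
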